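\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Span}{\operatorname{Span}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
On Spaces of Holonomic Hamiltonians\\ That Contain Their Own First Integrals
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A method of Iori for the Hamilton-Jacobi equation seeks first integrals in the solution space of a Pfaffian system satisfied by the Hamiltonian.
This study asks for which spaces the search can succeed on an open set of Hamiltonians.
Any $d$-dimensional space of analytic Hamiltonians with $n$ degrees of freedom is allowed, provided that one member has a nonresonant equilibrium in their common domain.
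First, the sharp bound $d - \dim Z \le t + n$ is proved, where $t$ is the dimension of the span of the Poisson brackets and $Z$ consists of the members that commute with the whole space.
Second, if an open set of members is integrable within the space, its complexification splits into commuting blocks.
For generic fixed cyclic momenta, each block has one degree of freedom or generates a Lie algebra that is finite-dimensional modulo an abelian ideal.
Third, these spaces are completely classified when the equilibrium is elliptic and $Z$ consists of the constants.
\end{abstract}

\section{Introduction}
Solutions of the Hamilton-Jacobi equation (HJE) can be constructed from first integrals in involution~\cite{Sakamoto}.
To make this construction computable, the search must be confined to a manageable class of functions.
Ohtsuka~\cite{Ohtsuka} used polynomial ideals for this purpose.
Iori~\cite{Iori} proposed to look for first integrals that satisfy the same linear differential equations as the Hamiltonian.
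For a holonomic Hamiltonian, these equations have a solution space $S$ of finite dimension $d$, and the involution of two solutions amounts to a finite number $t$ of bilinear equations.
It was left open there how $d$ can be made sufficiently larger than $t$.

In this method, the Hamiltonian and its first integrals range over one and the same vector space.
Once the bilinear equations have been derived, they apply to every Hamiltonian in $S$.
This suggests the following question: \emph{which spaces $S$ contain a complete set of first integrals for all members of an open subset of $S$?}
Such spaces are called self-integrable below.
Only for them can the success of the method survive all small perturbations of the Hamiltonian in $S$.

Integrability under perturbation has been studied by Fourier analysis since Poincar\'e~\cite{Kozlov}.
Roy~\cite{Roy} characterized the first-order integrable deformations of an integrable system.
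Kozlov and Treshchev~\cite{KT} and Combot~\cite{Combot} showed that real trigonometric polynomial potentials separate if they are polynomially or rationally integrable, and Henheik~\cite{Henheik} obtained a rigidity result for deformations of Liouville metrics.
These rigidity results prescribe the form of the Hamiltonian.
Commuting matrices that depend linearly on a parameter were studied in~\cite{OY}.
None of these works ties the integrals to the linear family of the Hamiltonians, and the question above appears to be new.

In this paper, the question is studied without prescribing the form of the Hamiltonians.
It is assumed that some member of $S$ has a nonresonant equilibrium at which all members are analytic.
Theorem~\ref{thm:count} shows that $d$ exceeds $t + n$ by at most the dimension of the subspace that commutes with all of $S$.
Theorem~\ref{thm:split} splits a self-integrable space, over $\C$, into blocks with one degree of freedom and blocks of Lie-algebraic type; it also applies near Liouville tori.
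Theorem~\ref{thm:list} gives the complete list when the equilibrium is elliptic and only constants commute with $S$.
In suitable coordinates, every block with $r \ge 2$ degrees of freedom then consists of polynomials of degree at most two or lies in a realization of Holstein-Primakoff type~\cite{HP} of a unitary or pseudo-unitary Lie algebra.

The proofs combine Poincar\'e's comparison of Fourier coefficients with the perturbation of a kernel of minimal dimension, an idea used by Duflo and Vergne~\cite{DV}.
The resulting root decomposition resembles that of polar representations~\cite{DK}, although no group action or Lie algebra structure on $S$ is assumed.

\paragraph*{Notations}
The Poisson bracket is $\{f,g\} = \nabla_p f \cdot \nabla_x g - \nabla_x f \cdot \nabla_p g$, and $\ad_f = \{f,\cdot\}$.
Two functions \emph{commute} if their bracket vanishes.
Functions are \emph{independent} if their differentials are linearly independent at a generic point.
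For spaces $V$ and $V'$ of functions, $\{V,V'\}$ denotes the span of the brackets of their elements.
For a function $F(I_1,\dots,I_n)$ and a vector $k$, let $\partial_k F = k \cdot \nabla F$.
The \emph{length} of $k \in \Z^n$ is $|k| = \sum_\mu |k_\mu|$, and $e_1,\dots,e_n$ is the standard basis.
A \emph{line} is the set of integer points on a rational line through the origin.

\section{Self-Integrable Solution Spaces}
Let $S$ be the $d$-dimensional space of analytic solutions of a zero-dimensional ideal of differential operators in $z = (x,p)$.
In~\cite{Iori}, each $f \in S$ is represented by a vector $q_f$ of $d$ derivatives of $f$.
This vector solves a Pfaffian system and is determined by its value $\bar q_f$ at a point $\bar z$.
There are skew matrices $\mathcal{D}^\alpha \Omega$ of rational functions such that
\begin{equation}
	\partial^\alpha \{f,g\} = q_f^\top (\mathcal{D}^\alpha \Omega) q_g \quad (\alpha \in \Z_{\ge 0}^{2n}). \label{eq:Omega}
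\end{equation}
Let $t$ be the dimension of their span over $\R(z)$.
For generic $\bar z$, the condition $\{f,g\} = 0$ is equivalent to $t$ bilinear equations in $\bar q_f$ and $\bar q_g$~\cite[Theorem~2]{Iori}.
The number $t$ has an intrinsic meaning.

\begin{lemma}
	$t = \dim_\R \{S,S\}$.
\end{lemma}
\begin{proof}
	Write the matrix of brackets of a basis of $S$ as $\sum_\nu g_\nu C_\nu$, where $(g_\nu)$ is a basis of $\{S,S\}$.
	The constant matrices $C_\nu$ are linearly independent because the brackets span $\{S,S\}$.
	By~\eqref{eq:Omega}, a fundamental matrix $Y$ of the Pfaffian system satisfies $Y^\top (\mathcal{D}^\alpha\Omega) Y = \sum_\nu (\partial^\alpha g_\nu) C_\nu$.
	The $g_\nu$ are analytic and linearly independent, so the matrix $(\partial^\alpha g_\nu)_{\alpha,\nu}$ has full column rank.
	The assertion follows.
\end{proof}

From now on, $S$ is any $d$-dimensional space of real analytic functions on a connected open set $U \subset \R^{2n}$.
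In particular, $U$ may contain singular points of a Pfaffian system if all solutions are analytic there.
Let
\[
	t = \dim\{S,S\}, \qquad Z = \{f \in S \mid \{f,S\} = 0\}.
\]

\begin{definition}
	A function $h \in S$ is \emph{integrable in $S$} if it is one of $n$ independent commuting elements of $S$.
	The space $S$ is \emph{self-integrable} if the set of such $h$ has nonempty interior.
\end{definition}

If the equations of~\cite{Iori}, together with their determinant condition, are solvable for an open set of vectors $\bar q_h$, then $S$ is self-integrable.

\section{Regular Elements and Fourier Modes}
An element $h \in S$ is called \emph{regular} if its centralizer $C(h) = \{f \in S \mid \{h,f\} = 0\}$ has the smallest possible dimension.
The regular elements form a dense open set, on which $C(h)$ locally has a basis that is rational in $h$.

An equilibrium of $h$ with eigenvalues $\pm\lambda_1,\dots,\pm\lambda_n$ is \emph{nonresonant} if $k \cdot \lambda \ne 0$ for all nonzero $k \in \Z^n$.
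It is \emph{elliptic} if all $\lambda_\mu$ are purely imaginary.
Suppose that $h_0 \in S$ has a nonresonant equilibrium in $U$.
The equilibrium and its eigenvalues depend analytically on $h$ near $h_0$.
Hence, it remains nonresonant for a dense set of nearby $h$, and ellipticity is preserved.
The following normal form theorem is used.

\begin{lemma}[Birkhoff; Ito~\cite{Ito}; see also~\cite{Zung}] \label{lem:ito}
	At a nonresonant equilibrium of an analytic function $h$, there are formal complex canonical coordinates in which $h = H(I)$, where $I_\mu = x_\mu p_\mu$ and $\nabla H(0) = \lambda$.
	Every first integral is a power series in $I$.
	If $h$ is one of $n$ independent commuting analytic functions, the coordinates can be chosen analytic.
	If, in addition, $h$ is real and the equilibrium is elliptic, there are real analytic canonical coordinates in which $h$ is a function of the quantities $(x_\mu^2 + p_\mu^2)/2$.
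\end{lemma}

\begin{definition}
	A \emph{nonresonant chart} for $h \in S$ is a system of complex canonical coordinates $(\theta, I)$, with $I$ in a ball and each $e^{\theta_\mu}$ in an annulus, such that all elements of $S$ continue to holomorphic functions of $(e^\theta, I)$, $h = H(I)$, and $\partial_k H \not\equiv 0$ for all nonzero $k \in \Z^n$.
\end{definition}

\begin{lemma} \label{lem:chart}
	Let $S$ be self-integrable, and assume one of the following conditions.
	\begin{enumerate}
		\item[(a)] Some $h_0 \in S$ has a nonresonant equilibrium in $U$.
		\item[(b)] Some regular $h_0 \in S$ is one of $n$ commuting elements of $S$ that have a compact regular component of a common level set in $U$.
	\end{enumerate}
	Then, arbitrarily close to $h_0$, there is a regular $h$ that is integrable in $S$ and has a nonresonant chart.
\end{lemma}
\begin{proof}
	(a) The space $C(h)$ contains $n$ independent functions for some regular $h$, and therefore for all $h$ in a dense open set.
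	Choose such a regular $h$ near $h_0$ with a nonresonant equilibrium.
	By the formal part of Lemma~\ref{lem:ito}, $C(h)$ is commutative.
	Thus, $h$ is integrable in $S$, and the normalizing coordinates can be chosen analytic.
	Set $x_\mu = e^{\theta_\mu}$ and $p_\mu = I_\mu e^{-\theta_\mu}$.

	(b) Complexify and rescale the action-angle coordinates of the $n$ commuting elements.
	Their linear combinations satisfy $\partial_k H \not\equiv 0$ for all $k \neq 0$, except on countably many proper subspaces.
	Choose such a combination near $h_0$.
\end{proof}

Until the end of Section~\ref{sec:structure}, spaces of functions are complexified without change of notation.
For a regular $h$, let
\[
	A = C(h), \qquad Q = \{h, S\}.
\]

\begin{lemma} \label{lem:perturb}
	For all $a \in A$ and $u \in S$, there exists $a' \in S$ such that $\{h,a'\} = \{a,u\}$ and $\{u,a'\} \in Q$.
\end{lemma}
\begin{proof}
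	The dimension of $C(h + \tau u)$ is constant for small $\tau$.
	Hence, there is an analytic curve $a + \tau a' + \tau^2 a'' + \cdots$ in $C(h + \tau u)$.
	The coefficients of $\tau$ and $\tau^2$ in its bracket with $h + \tau u$ give the two assertions.
\end{proof}

In a nonresonant chart, each function has a Laurent expansion $u = \sum_{k \in \Z^n} u_k$.
Its \emph{mode} $u_k$ of \emph{weight} $k$ has the form $g(I)e^{k\cdot\theta}$, and
\begin{equation}
	\{g e^{k\cdot\theta}, g' e^{l\cdot\theta}\} = (g'\partial_l g - g\,\partial_k g')\, e^{(k+l)\cdot\theta}. \label{eq:bracket}
\end{equation}
In the formal coordinates of Lemma~\ref{lem:ito}, $u_k$ is instead defined as the sum of the Taylor terms $x^\beta p^{\beta'}$ with $\beta - \beta' = k$.
In both settings, $\{F(I), u_k\} = (\partial_k F) u_k$.
Thus, $A$ consists of the elements of $S$ that depend only on $I$.
For $k \ne 0$, let
\[
	L_k = \{u_k \mid u \in S\}, \qquad \Delta = \{k \ne 0 \mid L_k \ne 0\}.
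\]
Each $L_k$ is finite-dimensional.
Taking an eigenvector shows that, for functions $\varphi$ and $\chi \not\equiv 0$ and for $k \in \Delta$,
\begin{equation}
	\varphi L_k \subset \chi L_k \ \Longrightarrow\ \varphi/\chi \text{ is constant}. \label{eq:eigen}
\end{equation}
Lemma~\ref{lem:perturb} gives $\{a,S\} \subset Q$ for $a \in A$, and hence $(\partial_k a)L_k \subset (\partial_k H)L_k$.
Consequently, there are linear forms $\alpha_k$ on $A$ such that
\begin{equation}
	\partial_k a = \alpha_k(a)\, \partial_k H \quad (a \in A,\ k \in \Delta). \label{eq:root}
\end{equation}
This identity already bounds $d$ in terms of $t$.

\begin{theorem} \label{thm:count}
	If some element of $S$ has a nonresonant equilibrium in $U$, then
	\begin{equation}
		d - \dim Z \le t + n. \label{eq:count}
	\end{equation}
	If equality holds, then $S$ is self-integrable.
\end{theorem}
\begin{proof}
	Take a regular $h$ with a nonresonant equilibrium, and use its formal normal form.
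	If $a \in A$ satisfies $\nabla a(0) = 0$, then~\eqref{eq:root} at $I = 0$ gives $\alpha_k(a) = 0$ for all $k \in \Delta$, so $a \in Z$.
	Therefore, $\dim A - \dim Z \le n$.
	Together with $d - \dim A = \dim Q \le t$, this proves~\eqref{eq:count}.

	If $\dim A - \dim Z = n$, the map $a \mapsto \nabla a(0)$ is onto $\C^n$.
	Then $C(h)$ contains $n$ independent functions, and so does $C(h')$ for all $h'$ near $h$.
	The space $C(h')$ is commutative for the dense set of nonresonant $h'$, and by continuity for all $h'$ near $h$.
	Thus, $S$ is self-integrable.
\end{proof}

The bound is attained for every $n$ by the sums of a quadratic form in $x$ and a quadratic form in $p$, for which $d = n(n+1)$, $t = n^2$, and $Z = 0$.
The hypothesis cannot be omitted, since the linear forms have $d = 2n$, $t = 1$, and $Z = 0$.
The proof also yields a rank test.
Under the same hypothesis, if $Z$ contains only constants, then $S$ is self-integrable if and only if the generic rank of $\ad_h|_S$ is $d - \dim Z - n$.

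\section{Structure of Self-Integrable Spaces \label{sec:structure}}
In this section, $h$ is fixed as in Lemma~\ref{lem:chart}.
The structure of $S$ is obtained in two steps.
First, the modes are shown to lie on finitely many lines.
Subsequently, the lines are grouped into blocks.

Because $A$ contains $n$ independent functions, a point $I^*$ can be chosen such that $\partial_k H(I^*) \ne 0$ for all nonzero $k \in \Z^n$ and
\begin{equation}
	A \to \C^n, \quad a \mapsto \nabla a(I^*), \quad \text{is surjective}. \label{eq:onto}
\end{equation}
By~\eqref{eq:root} and~\eqref{eq:onto}, $\alpha_k = \alpha_l$ if and only if $k$ and $l$ are parallel.
Moreover, linearly independent weights give linearly independent forms.

\subsection{Reduction to Finitely Many Lines}
Let $E$ be the set of lines that meet $\Delta$.
For $\ell \in E$, let $\alpha_\ell$ be the common form $\alpha_k$ of the weights $k \in \Delta \cap \ell$, and define
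\begin{align*}
	S(\ell) &= \{u \in S \mid u_k = 0 \text{ for } k \notin \ell\}, \\
	S^\circ(\ell) &= \{u \in S(\ell) \mid \partial_k u_0 = 0 \text{ for } k \in \Delta \setminus \ell\}.
\end{align*}

\begin{lemma} \label{lem:lines}
	The set $E$ is finite, and $S = A + \sum_{\ell \in E} S^\circ(\ell)$.
	For distinct $\ell,\ell' \in E$,
	\begin{equation}
		\{S(\ell), S(\ell')\} \subset Q. \label{eq:second}
	\end{equation}
	For linearly independent $k,l \in \Z^n$,
	\begin{equation}
		\{L_k, L_l\} \subset (\partial_{k+l}H)\, L_{k+l}. \label{eq:closed}
	\end{equation}
\end{lemma}
\begin{proof}
	The map $\ad_h$ is an isomorphism from $S/A$ to $Q$.
	For $a \in A$, the operator $R_a = \ad_h^{-1}\ad_a$ on $S/A$ multiplies the mode of weight $k$ by $\alpha_k(a)$.
	Its minimal polynomial therefore vanishes at $\alpha_k(a)$ for all $k \in \Delta$.
	Applying this to a basis of $A$ shows that $E$ is finite.
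	Choose $a$ such that the numbers $\alpha_\ell(a)$ are distinct.
	Interpolation polynomials in $R_a$ then extract the nonzero weights on each line, so $S = A + \sum_\ell S(\ell)$.

	Let $u \in S(\ell)$ and $v \in S(\ell')$.
	Choose $a \in A$ with $\alpha_\ell(a) = 1$ and $\alpha_{\ell'}(a) = 0$, and apply Lemma~\ref{lem:perturb} to $a$ and $u + v$.
	Since $\{a,u+v\} = \{h,u\}$, the resulting $a'$ lies in $u + A$.
	From $\{u+v,a'\} \in Q$ and $\{S,A\} \subset Q$, we obtain $\{u,v\} \in Q$.
	This proves~\eqref{eq:second}.

	For $k \in \ell$ and $l \in \ell'$, the mode of weight $k + l$ of $\{u,v\}$ is exactly $\{u_k,v_l\}$.
	This gives~\eqref{eq:closed}.
	For $l = 0$, it gives $(\partial_k v_0)L_k \subset (\partial_k H)L_k$.
	By~\eqref{eq:eigen}, $\partial_k v_0/\partial_k H$ is constant for all $k \in \Delta \setminus \ell'$.
	Choose $a \in A$ with $\nabla a(I^*) = \nabla v_0(I^*)$.
	Then $v - a \in S^\circ(\ell')$ by~\eqref{eq:root}, which completes the proof.
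\end{proof}

\subsection{Reduction to Commuting Blocks}
Partition $E$ into as many nonempty sets $E_1,\dots,E_s$ as possible such that the sum $W$ of their spans $W_j \subset \C^n$ is direct.
Let $r_j = \dim W_j$ and $m = n - \sum_j r_j$.
By maximality, no $E_j$ can be partitioned further in this way.
In particular,
\begin{equation}
	\Delta \setminus \ell \text{ spans } W \quad (\ell \in E_j,\ r_j \ge 2). \label{eq:span}
\end{equation}
Let $c = (c_1,\dots,c_m)$ be a basis of the linear forms in $I$ that vanish on $W$.
These \emph{cyclic momenta} commute with $S$.
By~\eqref{eq:root} and~\eqref{eq:onto}, $Z$ consists of functions of $c$ and contains $m$ independent ones.
Define
\begin{align*}
	A_j &= \{a \in A \mid \partial_k a = 0 \text{ for } k \in W_{j'},\ j' \ne j\}, \\
	S_j &= A_j + \textstyle\sum_{\ell \in E_j} S^\circ(\ell).
\end{align*}
Again by~\eqref{eq:root} and~\eqref{eq:onto}, $A = Z + \sum_j A_j$, and the derivatives of $a \in A_j$ along $W_j$ can be prescribed arbitrarily at $I^*$.

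\begin{lemma} \label{lem:affine}
	If $r_j \ge 2$, then $\partial_k a$ depends only on $c$ for all $a \in A$ and $k \in W_j$.
\end{lemma}
\begin{proof}
	For fixed $I$, let $\iota_I \colon W_j \to A^*$ send $k$ to the form $a \mapsto \partial_k a(I)$.
	The map $\iota_{I^*}$ is injective.
	By~\eqref{eq:root}, $\iota_{I^*}^{-1}\iota_I$ is an endomorphism of $W_j$ for which every $k \in \Delta \cap W_j$ is an eigenvector.
	Two distinct eigenvalues would partition $E_j$ further.
	Hence, there is a function $\psi(I)$ such that
	\[
		\partial_k a(I) = \psi(I)\, \partial_k a(I^*) \quad (a \in A,\ k \in W_j).
	\]
	Let $l \in \Delta$.
	Since $r_j \ge 2$, there is $k \in W_j$ linearly independent of $l$.
	Choose $a$ with $\partial_l a(I^*) = 0$ and $\partial_k a(I^*) = 1$.
	Then $\partial_l a = 0$ by~\eqref{eq:root}, so $\partial_l \psi = \partial_k\partial_l a = 0$.
\end{proof}

\begin{lemma} \label{lem:lie}
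	Let $r_j \ge 2$, and restrict all functions to a generic level set of $c$.
	Then $\{L_k,L_{-k}\}$ consists of affine functions of $I$ for $k \in \Delta \cap W_j$.
	Moreover, the Lie algebra generated by $S_j$ has an abelian ideal of finite codimension.
\end{lemma}
\begin{proof}
	For weights in $W$, formula~\eqref{eq:bracket} involves only derivatives along $W$, so the bracket is defined on a level set.
	Choose a level set on which every line of $E$ retains a nonzero mode of nonzero weight.
	Let $L_0$ be the space of affine functions of $I$ on it.
	By Lemma~\ref{lem:affine} and~\eqref{eq:span}, $L_0$ contains $u_0$ for all $u \in S_j$.

	Fix $\ell \in E_j$.
	The spaces $L_k$ with $k \in \ell$ generate a Lie algebra $\bigoplus_{k \in \ell}\g_k$, graded by weight.
	By~\eqref{eq:closed}, modes of nonzero weights in different $W_j$ commute.
	Together with Lemma~\ref{lem:affine} and the Jacobi identity, \eqref{eq:closed} therefore gives
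	\begin{equation}
		\{\g_k, L_l\} \subset L_{k+l} \quad (k \in \ell,\ l \notin \ell). \label{eq:module}
	\end{equation}
	By~\eqref{eq:span}, there are nonzero $v_\nu \in L_{l_\nu}$ whose weights $l_\nu \notin \ell$ form a basis of $W$.
	For $w \in \g_0$, each $\partial_{l_\nu}w$ is constant by~\eqref{eq:module} and~\eqref{eq:eigen}.
	Thus, $\g_0 = L_0$, which proves the first assertion.

	Let $k_0$ generate $\ell$.
	Suppose that nonzero modes $w$ and $w'$ of nonzero weights $\beta k_0$ and $\beta' k_0$ commute with all $v_\nu$.
	Then $w^{\beta'}/(w')^{\beta}$ is a meromorphic function of $I$ that commutes with all $v_\nu$.
	Hence,
	\begin{equation}
		w^{\beta'}/(w')^{\beta} \text{ is constant}. \label{eq:power}
	\end{equation}
	In particular, $w$ and $w'$ commute with the same functions.
	For $\beta = \beta'$, \eqref{eq:power} shows that $w \mapsto (\{w,v_\nu\})_\nu$ has a kernel of dimension at most one on $\g_k$.
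	By~\eqref{eq:module}, every $\g_k$ is therefore finite-dimensional.

	Let $N_k$ consist of the elements of $\g_k$ that commute with $L_l$ for all $l \notin \ell$, so that $N_0 = \C$.
	We claim that $N_k = \g_k$ for all but finitely many $k \in \ell$.
	It may be assumed that infinitely many $\g_k$ are nonzero.
	For $l \notin \ell$, the set $l + \ell$ meets each line of $E$ at most once.
	By~\eqref{eq:module}, $\g_k$ commutes with $L_l$ when $|k|$ is large.
	In particular, all but finitely many $\g_k$ commute with all $v_\nu$.
	Let $w$ belong to one of these, with $k \neq 0$, and let $l \notin \ell$.
	Choose a nonzero $w'$ of such large weight that it commutes with $L_l$ and all $v_\nu$.
	By~\eqref{eq:power}, $w$ also commutes with $L_l$.
	This proves the claim.

	Now let $\ell$ range over $E_j$, and set $\g = \bigoplus_k \g_k$ and $\mathfrak{n} = \bigoplus_k N_k$.
	By~\eqref{eq:module} and the Jacobi identity, both spaces are stable under brackets with the generators $L_l$.
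	Thus, $\mathfrak{n}$ is an ideal of finite codimension in the Lie algebra $\g$.
	Its components on one line commute by~\eqref{eq:power}.
	Its components on different lines commute because each $\g_l$ with $l \ne 0$ is spanned by iterated brackets of generators of nonzero weight on the line of $l$.
	Finally, since the components are finite-dimensional, the convergent series with all modes in $\g$ form a Lie algebra.
	It contains $S_j$, and the series with all modes in $\mathfrak{n}$ form an abelian ideal of finite codimension in it.
\end{proof}

These lemmas yield the following structure theorem.

\begin{theorem} \label{thm:split}
	Let $S$ be self-integrable and satisfy (a) or (b) of Lemma~\ref{lem:chart}, and let $h$ be an element given by that lemma.
	Then, after complexification, $S = Z + S_1 + \dots + S_s$ and $\{S_j,S_{j'}\} = 0$ for $j \ne j'$.
	Moreover, the following statements hold.
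	\begin{enumerate}
		\item[(i)] Near a generic point of the chart, there are canonical coordinates consisting of groups $y_j$ of $r_j$ conjugate pairs, the momenta $c$, and their conjugates, such that $S_j$ depends only on $(y_j,c)$.
		There are no momenta $c$ if and only if $Z$ contains only constants.
		\item[(ii)] If $r_j \ge 2$, then for generic fixed $c$, the block $S_j$ generates a Lie algebra with an abelian ideal of finite codimension, and the component of $h$ in $A_j$ is affine in the actions.
	\end{enumerate}
\end{theorem}
\begin{proof}
	The decomposition follows from Lemma~\ref{lem:lines}.
	Let $u \in S_j$ and $v \in S_{j'}$.
	For nonzero $k \in W_j$ and $l \in W_{j'}$, we have $k + l \notin \Delta$, so $\{u_k,v_l\} = 0$ by~\eqref{eq:closed}.
	The brackets involving $u_0$ or $v_0$ vanish by the definition of the blocks.
	Hence, $\{u,v\} = 0$.

	Choose linearly independent lines $\ell_1,\dots,\ell_{r_j} \in E_j$, elements $u^\nu \in S^\circ(\ell_\nu) \setminus A$, and $a^\mu \in A_j$ with $\alpha_{\ell_\nu}(a^\mu) = \delta_{\mu\nu}$.
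	Then $\{a^\mu,a^\nu\} = 0$ and $\{a^\mu,u^\nu\} = \delta_{\mu\nu}\{h,u^\nu\}$.
	Thus, the tuple $y_j$ of these $2r_j$ functions has a generically invertible matrix of brackets.
	Consequently, $y_1,\dots,y_s,c$ are $2n - m$ independent functions that commute with $c$.
	Any function that commutes with $c$ is locally a function of them, and it commutes with $y_{j'}$ only if it does not depend on $y_{j'}$.
	Therefore, the elements of $S_j$ and their brackets depend only on $(y_j,c)$.
	Darboux's theorem with parameter $c$ makes each $y_j$ canonical, and $(y_1,\dots,y_s,c)$ then extends to canonical coordinates.
	This proves (i), and (ii) follows from Lemmas~\ref{lem:affine} and~\ref{lem:lie}.
\end{proof}

\section{Classification at an Elliptic Equilibrium}
In the elliptic case, the blocks can be determined explicitly.
For $r$ conjugate pairs, consider the following real spaces $L$.
\begin{itemize}
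	\item \emph{Type A.} Let $N = \frac12\sum_\mu \varepsilon_\mu(x_\mu^2 + p_\mu^2)$ with $\varepsilon_\mu = \pm1$, and let $\kappa \in \R$.
	The space is spanned by $1$, the quadratic forms that commute with $N$, and the linear forms multiplied by $\sqrt{1 - \kappa N}$.
	\item \emph{Type C.} The space is spanned by $1$ and all quadratic forms.
	\item \emph{Type BC.} The space consists of all polynomials of degree at most two.
\end{itemize}
Let $L^+$ and $L^-$ be the subspaces of functions that are even and odd in $p$, respectively.
Each $L$ is a Lie algebra.
For type A, let $\eta_\mu = (x_\mu - \ii\varepsilon_\mu p_\mu)/\sqrt2$ and $\rho = \sqrt{1 - \kappa N}$.
The quadratic forms that commute with $N$ are combinations of the $\eta_\mu\bar\eta_\nu$, and direct computation gives $\{\eta_\mu\rho,\eta_\nu\rho\} = 0$ and
\begin{equation}
	\{\eta_\mu\rho, \bar\eta_\nu\rho\} = \ii\kappa\,\eta_\mu\bar\eta_\nu - \ii\varepsilon_\mu\delta_{\mu\nu}(1 - \kappa N). \label{eq:HP}
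\end{equation}
For $\kappa \ne 0$, this is the classical Holstein-Primakoff realization of a unitary or pseudo-unitary Lie algebra of dimension $(r+1)^2$.

Adding the constants to $S$ does not affect self-integrability, so it is assumed that $1 \in S$.

\begin{theorem} \label{thm:list}
	Suppose that $Z = \R$ and that some element of $S$ has a nonresonant elliptic equilibrium in $U$.
	Then $S$ is self-integrable if and only if the following holds.
	Near some point of $U$, there are real analytic canonical coordinates centered at that point and divided into groups of $r_1,\dots,r_s$ pairs, such that $S = S_1 + \dots + S_s$, each $S_j$ depends only on the $j$th group, and:
	\begin{enumerate}
		\item[(i)] if $r_j = 1$, then $S_j$ contains a nonconstant function;
		\item[(ii)] if $r_j \ge 2$, then, for some $L$ of type A, C, or BC, $S_j$ equals $L$, $L^+$, or the sum of $L^+$ and all linear forms.
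		The last case occurs only for type BC and for type A with $\kappa = 0$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	\emph{Sufficiency.}
	It is enough to treat each block, and the case $r_j = 1$ is trivial.
	In the three cases of (ii), let $\mathfrak{k}$ be $L$, $L^-$, and the sum of $L^-$ and the linear forms, respectively.
	Let $\mathfrak{a}$ be spanned by $1$ and the functions $I_\mu = (x_\mu^2 + p_\mu^2)/2$, and let $a_0 = \sum_\mu\omega_\mu I_\mu$ with rationally independent $\omega_\mu$.
	Then $\{\mathfrak{k},S_j\} \subset S_j$ and $\{\mathfrak{k},a_0\} + \mathfrak{a} = S_j$.
	Hence, the map
	\begin{equation}
		\mathfrak{k} \times \mathfrak{a} \to S_j, \quad (\xi,a) \mapsto \exp(\ad_\xi)a, \label{eq:submersion}
	\end{equation}
	is a submersion at $(0,a_0)$.
	For small $\xi$, the subspace $\exp(\ad_\xi)\mathfrak{a}$ is commutative and contains $r_j$ independent functions.
	Thus, $S_j$ is self-integrable.

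	\emph{Necessity.}
	Take $h$ from Lemma~\ref{lem:chart}(a) with an elliptic equilibrium, and use the real coordinates of Lemma~\ref{lem:ito}.
	Write
	\[
		\zeta_\mu = (x_\mu - \ii p_\mu)/\sqrt2 = \sqrt{I_\mu}\, e^{\ii\vartheta_\mu}.
	\]
	Section~\ref{sec:structure} applies to the canonical pairs $(\zeta_\mu, -\ii\bar\zeta_\mu)$.
	Their products are $-\ii I_\mu$, so~\eqref{eq:bracket} acquires a factor $\ii$ when written in the real actions.
	A mode of weight $k$ has the form $\zeta^{[k]}g(I)$, where $g$ is analytic at $0$ and
	\[
		\zeta^{[k]} = \prod_{k_\mu > 0}\zeta_\mu^{k_\mu}\prod_{k_\mu < 0}\bar\zeta_\mu^{-k_\mu}.
	\]
	Conjugation exchanges $L_k$ and $L_{-k}$ and preserves each block.
	Since $Z = \R$, we have $W = \C^n$.

	\emph{Step 1: Separation of the indices.}
	Let $k,l \in \Delta$ belong to different blocks, and let $0 \ne w \in L_k$.
	The function $|w|^2$ of $I$ commutes with $L_l$, so $\partial_l|w|^2 = 0$.
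	If $k_\mu \ne 0$, it also vanishes on $I_\mu = 0$, which forces $l_\mu = 0$.
	Hence, the $W_j$ are complementary coordinate subspaces, and $|w|^2$ depends only on the actions of its own block.

	\emph{Step 2: The weights.}
	Fix a block with $r = r_j \ge 2$, number its indices $1,\dots,r$, and let $\Delta_j = \Delta \cap W_j$.
	Let $k \in \Delta_j$ and $0 \ne w = \zeta^{[k]}g \in L_k$.
	By Lemma~\ref{lem:lie}, $\{w,\bar w\} = -\ii\,\partial_k|w|^2$ is affine in $I$.
	Since $|w|^2$ vanishes on a hyperplane transversal to $k$,
	\[
		|w|^2 = |g|^2 \prod_\mu I_\mu^{|k_\mu|}
	\]
	is a polynomial of degree at most two.
	Thus, $|k| \le 2$, and $|g|^2$ is a polynomial of degree at most $2 - |k|$.
	Its order at $0$ is even, so $g(0) \ne 0$.
	As this holds for every nonzero $w \in L_k$, the space $L_k$ is spanned by one function $w_k = \zeta^{[k]}g_k$ with $g_k(0) = 1$.

	Let $k,l \in \Delta_j$ be nonparallel, with $k_\mu l_\mu < 0$ for some $\mu$.
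	Then $\{\zeta^{[k]},\zeta^{[l]}\}$ is a nonzero multiple of $\zeta^{[k+l]}$.
	By~\eqref{eq:closed} and Lemma~\ref{lem:affine},
	\begin{equation}
		k + l \in \Delta_j, \qquad 0 \ne \{w_k,w_l\} \in \C\, w_{k+l}. \label{eq:add}
	\end{equation}
	Join distinct indices $\mu$ and $\nu$ if $\Delta_j$ contains one of $\pm e_\mu \pm e_\nu$.
	This graph is connected because $E_j$ cannot be partitioned further, and it is then complete by~\eqref{eq:add}.
	Choose $b_\mu = \varepsilon_\mu e_\mu$ such that $b_1 - b_\mu \in \Delta_j$ for $\mu > 1$.
	By~\eqref{eq:add}, $\Delta_j$ contains all $b_\mu - b_\nu$ with $\mu \ne \nu$.
	For the same reason, it contains all or none of the vectors $\pm b_\mu$, and all or none of the vectors $\pm(b_\mu + b_\nu)$, where $\mu = \nu$ is allowed.
	At least one of these families occurs because $\Delta_j$ spans $W_j$.
	Call the block of type A, C, or BC if only the first family, only the second, or both occur, respectively.
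	In the last two cases, take $b_\mu = e_\mu$.

	\emph{Step 3: Removal of the phases.}
	Define a basis $\Pi \subset \Delta$ of $\C^n$ as follows.
	A block with $r \ge 2$ contributes $b_\mu - b_{\mu+1}$ for $\mu < r$, together with $b_r$ in type A and $2b_r$ otherwise.
	A block with a single index $\mu$ contributes any one of its weights $k$, for which a nonzero $w_k = \zeta^{[k]}g_k \in L_k$ is chosen.
	In that case, $|g_k|^2$ depends only on $I_\mu$, so $g_k$ is a power of $I_\mu$ times a unit by unique factorization.
	Hence, for all $k \in \Pi$,
	\[
		w_k = |w_k|\exp\bigl(\ii\, k\cdot\vartheta + \ii\,\varphi_k(I)\bigr),
	\]
	where $\varphi_k$ is real analytic at $0$.

	For distinct $k,l \in \Pi$, we have $k - l \notin \Delta$, so $\{w_k,\bar w_l\} = 0$.
	Dividing by $w_k\bar w_l$ and taking the real part gives $\partial_l\varphi_k = \partial_k\varphi_l$.
	Thus, there is a real analytic $\Phi(I)$ with $\partial_k\Phi = \varphi_k$ for all $k \in \Pi$.
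	The analytic canonical transformation $\zeta_\mu \mapsto \zeta_\mu\exp(\ii\,\partial\Phi/\partial I_\mu)$ preserves the actions and weights and makes every $\varphi_k$ zero.

	Each $w_k$ with $k \in \Pi$ now depends only on the variables of its own block.
	It commutes with every mode $\zeta^{[l]}g$ of an element of another block, which gives $\partial_k g = 0$.
	Therefore, each $S_j$ depends only on its own variables.

	\emph{Step 4: The modes.}
	Let $r \ge 2$.
	For $k \in \pm\Pi$ of length two, $w_k = \zeta^{[k]}$ by Steps 2 and 3.
	Repeated use of~\eqref{eq:add} extends this to all weights of length two.
	Suppose that $b_r \in \Delta_j$, and write $w_{b_r} = \eta_r g$.
	For $\nu \ne r$, this function commutes with $\eta_r\bar\eta_\nu$ because $2b_r - b_\nu \notin \Delta$.
	Hence, $\partial_{b_r - b_\nu}g = 0$, and $g$ is a function of $N$.
	In type A, $g$ is positive and $g^2$ is affine, so $g = \sqrt{1 - \kappa N}$.
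	In type BC, $w_{b_r}$ also commutes with $\eta_r\eta_\nu$, so $g = 1$.
	Brackets with $\eta_\mu\bar\eta_r$ give $w_{b_\mu} = \eta_\mu g$.

	By Lemma~\ref{lem:affine}, $A_j$ consists of all affine functions of $I_1,\dots,I_r$.
	By~\eqref{eq:span}, $u_0$ is constant for $u \in S^\circ(\ell)$ and $\ell \in E_j$.
	Thus, the real space $S_j$ is contained in the algebra $L$ of its type.
	Moreover, the sum of the modes of nonzero weight of any of its elements on one line again belongs to $S_j$.

	\emph{Step 5: The subspaces of $L$.}
	For $k \in \Delta_j$, let $V_k$ be the set of $\gamma \in \C$ such that $\gamma w_k$ is a mode of a real element of $S_j$.
	It is a nonzero real subspace, and $V_{-k} = \overline{V_k}$.
	For nonparallel $k$ and $l$, a nonzero bracket $\{w_k,w_l\}$ is an imaginary multiple of $w_{k+l}$, and so is $\{h,w_{k+l}\}$.
	Hence, \eqref{eq:second} gives
	\begin{equation}
		V_kV_l \subset V_{k+l} \quad \text{if } \{w_k,w_l\} \ne 0. \label{eq:V}
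	\end{equation}

	We claim that $S_j$ is spanned by the real elements of $A_j$ and the functions $\operatorname{Re}(\gamma w_k)$ with $\gamma \in V_k$.
	Only the lines $\Z e_\mu$ in type BC carry more than one pair $\pm k$, so only they require an argument.
	By~\eqref{eq:V}, all $V_{e_\mu}$ have the same dimension.
	Thus, any $\gamma \in V_{e_\mu}$ is a product of elements of $V_{e_\nu}$ and $V_{e_\mu - e_\nu}$, where $\nu \ne \mu$.
	Take real elements $u$ and $v$ on these two lines that realize the factors, and write $\{u,v\} = \{h,u'\}$ with real $u' \in S$.
	The only nonzero weights of $u'$ on $\Z e_\mu$ are $\pm e_\mu$.
	Hence, $\operatorname{Re}(\gamma w_{e_\mu}) \in S_j$, which proves the claim.

	After a constant shift of the angles, $1 \in V_k$ for $k \in \Pi \cap W_j$.
	By~\eqref{eq:V}, $1 \in V_k$ for all weights of length two, and for all weights in type A.
	Also by~\eqref{eq:V}, the property $V_k = \C$ passes from one weight to all weights of the same length, and from length two to length one.
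	In type A with $\kappa \ne 0$, it passes from length one to length two by~\eqref{eq:HP}.

	Finally, suppose that the $V_{e_\mu}$ are one-dimensional in type BC.
	Applying~\eqref{eq:V} to $(e_\mu, e_\nu - e_\mu)$ and $(-e_\mu, e_\mu + e_\nu)$ shows that they are all $\R$ or all $\ii\R$.
	Shifting all angles by $\pi/2$ exchanges these cases and preserves $V_k$ for $|k| = 2$.
	Three possibilities remain: all $V_k$ are $\C$, all are $\R$, or they are $\R$ for length two and $\C$ for length one.
	The last is excluded when $\kappa \ne 0$.
	These are the three cases in (ii).
\end{proof}

\section{Examples}
First, consider the example of~\cite{Iori},
\[
	h = -2p_1\sin x_1 + 2x_2p_2 - ap_2^2 + bx_1^4.
\]
Its five-dimensional solution space is
\[
	\Span\{p_1\sin x_1,\ p_1\cos x_1,\ x_1^4\} + \Span\{x_2p_2,\ p_2^2\}.
\]
The member $p_1\sin x_1 + \sqrt2\,x_2p_2$ has a nonresonant equilibrium at the origin.
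The space is a sum of two blocks with one degree of freedom, which explains why the computation there succeeds with free parameters.
The first integral specified there by a boundary vector is $-ax_2p_2 + a^2p_2^2/2$.

Next, the abelian ideal in Theorem~\ref{thm:split} is shown to be necessary.
Let
\[
	\mathfrak{q} = \Span\{x_1p_1,\ x_1p_2,\ x_2p_2,\ p_2^2,\ x_1^2,\ x_1x_2,\ x_2^2\}
\]
and $S = \mathfrak{q} + \Span\{1,\cos x_1\}$.
This space contains the Hamiltonians of linear-quadratic control problems with an uncontrolled state $x_1$ and an additional cost $1 - \cos x_1$.
The space $\mathfrak{q}$ is a Lie algebra with $\{\mathfrak{q},x_1\} \subset \R x_1$.
As in~\eqref{eq:submersion}, every element of $\mathfrak{q}$ near $h = x_1p_1 + \sqrt2\,x_2p_2$ lies in $\exp(\ad_\xi)\Span\{x_1p_1,x_2p_2\}$ for some small $\xi \in \mathfrak{q}$.
Its first integral $\exp(\ad_\xi)(x_2p_2)$ commutes with $x_1$, and hence with $\cos x_1$.
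Thus, $S$ is self-integrable.
The element $h$ is regular, and its weights lie on four lines, which form one block with $r_1 = 2$.
The Lie algebra generated by $S$ is infinite-dimensional because it contains $(x_1\partial_{x_1})^\nu\cos x_1$ for all $\nu \ge 0$.

Finally, Theorem~\ref{thm:list} gives an obstruction that can be read from a single Hamiltonian $h_0$ with a nonresonant elliptic equilibrium.
Suppose that $h_0$ belongs to a self-integrable space that is analytic at the equilibrium and has $Z = \R$.
The proof applies to elements $h$ arbitrarily close to $h_0$ and shows that their Birkhoff normal forms are sums of functions of one action each.
Each coefficient of the normal form is continuous at $h_0$, so the normal form of $h_0$ has no mixed terms either.
For example, the Garnier Hamiltonian
\[
	h_0 = \tfrac12(p_1^2 + p_2^2 + \omega_1^2x_1^2 + \omega_2^2x_2^2) + (x_1^2 + x_2^2)^2
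\]
is integrable by polynomials.
However, for positive frequencies with an irrational ratio, averaging the quartic term gives the mixed term $2I_1I_2/(\omega_1\omega_2)$.
Hence, every self-integrable space that contains $h_0$ and is analytic at the origin contains a nonconstant first integral common to all of its members.

\section{Conclusion}
In this paper, finite-dimensional spaces of analytic Hamiltonians were studied as sources of their own first integrals.
When one member has a nonresonant equilibrium in the common domain, the dimension of the space exceeds the number of bilinear equations by at most $n$, apart from the integrals common to all members.
Under the same assumption, solvability on an open set forces a splitting into blocks with one degree of freedom and blocks of Lie-algebraic type.
For an elliptic equilibrium and no common integrals other than constants, all self-integrable spaces were determined.

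Two problems remain open.
For equilibria that are not elliptic, Theorem~\ref{thm:split} applies, but the blocks have not been listed.
Spaces that satisfy neither condition of Lemma~\ref{lem:chart} have not been treated, and the linear forms show that they can behave differently.

\end{document}
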